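\documentclass[12pt]{article}
\usepackage{geometry,amssymb,amsmath,hyperref}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{question}{Question}[section]
\newenvironment{proof}{{\noindent\it Proof}\quad}{\hfill $\square$\par}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{Shape-Regular Moving Meshes and Quasiconformal Maps\\ on Arbitrary Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a finite element mesh can be adapted by moving its nodes alone, without losing shape regularity. Let $d\ge2$, and partition a bounded domain in $\R^d$ into $N$ cells of diameter at least $N^{-a}$. Every shape-regular, quasi-uniform mesh of a slightly larger domain with at least $CN^{1+\varepsilon}$ elements can be moved so that it is everywhere finer than the partition, while its shape constant grows by a factor depending only on $d$, $a$ and $\varepsilon$. For a bounded shape constant, the factor $N^\varepsilon$ cannot be replaced by $N^{o(1)}$. Lagrange elements of any order on these meshes are realized by a single ReLU--ReLU$^2$ architecture. We show that they approximate Sobolev and Besov classes strictly above the critical embedding line at the rate of adaptive refinement, up to an arbitrarily small loss in the exponent. These are existence results, and the meshes are not fitted to the boundary of the smaller domain. The main tool is a new construction of quasiconformal maps that enlarge a prescribed family of balls. It also shows that every bounded set of Hausdorff dimension less than $d$ has a quasiconformal image containing no nonconstant rectifiable curve.
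\end{abstract}

\section{Introduction}
Finite element functions can be written exactly as deep neural networks (DNNs). For linear elements this was shown in \cite{he2020relu,longo}. He and Xu \cite{hexu} treated Lagrange elements of any order in any dimension, using the class $\Sigma^{1,2}_{n_{1:L}}$ of networks with hidden widths $n_1,\dots,n_L$ and activations ReLU and ReLU$^2$. Optimal depths for networks with rectified powers were found in \cite{huxu}. In the construction of \cite{hexu}, the size of the network is determined by the connectivity of the mesh, while the node positions enter the weights. Training these positions is therefore a form of mesh adaptation. This was tried in one dimension in \cite{he2020relu}, and \cite{hexu} closes by proposing adaptive methods of this kind.

Adaptation by node movement is known as $r$-adaptivity. It has a long computational history \cite{budd} and has recently been combined with learning and energy minimization \cite{omella,rowbottom,magueresse}. In one dimension, its approximation theory is that of free-knot splines \cite{devore,xxu}. In higher dimensions, a fixed connectivity forces elements to shear when nodes are gathered, and the control of element quality is a central difficulty. Local refinement does not have this difficulty: bisection attains optimal rates on Besov classes with uniformly shape-regular meshes \cite{bddp,gaspoz}.

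The continuous counterpart of a shape-regular movement is a quasiconformal map. Maps with a prescribed Jacobian \cite{moser}, or with a prescribed lower bound for it \cite{fischer}, are available, but they come with no distortion bound independent of the contrast of the density. For quasiconformal maps, even an $A_1$ weight need not be comparable to a Jacobian \cite{bishopA1}. On the positive side, a compact set of positive dimension has quasiconformal images of dimension close to $d$ \cite{bishopdim}, for which it suffices to stretch a subset. A hyperplane can be stretched at all of its points \cite{bishopsurf,davidtoro}. Mesh adaptation requires stretching at every point of a set with no given structure.

These works leave the following question.
\begin{question}\label{q}
Can node movement alone reach the resolution of local refinement, with nearly the same number of elements, while all elements remain shape-regular?
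\end{question}

To make the question precise, we use the following terms. Throughout, $d\ge2$, and $\Omega\subset\R^d$ is a compact set in the interior of a bounded polytopal domain $\widehat\Omega$.
\begin{definition}
Let $\mathcal M$ be a conforming simplicial mesh of $\widehat\Omega$.
\begin{itemize}
\item $\mathcal M$ is $\gamma$-shape-regular if the diameter of each element is at most $\gamma$ times its inradius.
\item A moved copy of $\mathcal M$ is its image under a homeomorphism of $\widehat\Omega$ that is affine on each element and fixes $\partial\widehat\Omega$ pointwise.
\item $\mathcal M$ is finer than a family $\mathcal T$ of subsets of $\Omega$ if every element that meets a set $T\in\mathcal T$ has diameter at most $\diam T$.
\end{itemize}
\end{definition}

In this paper, we answer Question~\ref{q} positively for polynomially graded targets. If $\mathcal T$ has $N$ cells of diameter at least $N^{-a}$, then every $\gamma$-shape-regular mesh of $\widehat\Omega$ with mesh size at most $cN^{-1/d-\varepsilon}$ has a moved copy that is finer than $\mathcal T$ and is $C(d,a,\varepsilon)\gamma$-shape-regular (Theorem~\ref{thm:mesh}). For each fixed shape constant, some positive $\varepsilon$ is necessary (Theorem~\ref{thm:lower}). Near-optimal approximation rates follow (Theorem~\ref{thm:approx}). We are not aware of an earlier result of this kind with a bounded shape constant, even for $d=2$.

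The central result is Theorem~\ref{thm:qc}, which enlarges a family of balls to nearly any sizes that volume permits, using a map of bounded distortion. As in Nash's iteration \cite{nash}, the map is built from perturbations at widely separated scales. The difficulty is that distortion accumulates over an unbounded number of scales. We overcome it with two random perturbations. The first increases volume on a small set by sliding along the direction that the current map stretches least, which costs almost nothing when the distortion is already large. The second repairs the distortion at a small cost in volume, and its amplitude vanishes as the distortion approaches a fixed barrier.

The rest of the paper is arranged as follows. Section~\ref{sec:pre} collects facts about quasiconformal maps and a logarithmic measure of distortion. Section~\ref{sec:qc} constructs the maps. Section~\ref{sec:mesh} turns them into meshes and proves the lower bound. Section~\ref{sec:approx} gives the approximation result, and Section~\ref{sec:end} contains concluding remarks.

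\section{Preliminaries}\label{sec:pre}
In this section, we fix notation and prove two lemmas about matrices. Matrices denoted by $A$ have positive determinant and singular values $\sigma_1\ge\dots\ge\sigma_d$. We write $\|\cdot\|$ for operator norms and $B(x,r)$ for open balls. The constants $C_d,c_d>0$ depend only on $d$ and may change from line to line.

\paragraph{Quasiconformal maps.}
An orientation-preserving homeomorphism $G\in W^{1,d}_{\rm loc}$ of $\R^d$ is $K$-quasiconformal if $\sigma_1(DG)\le K\sigma_d(DG)$ almost everywhere. We use two classical facts \cite{heinonen,vaisala}. First, there are $C$ and $\beta\in(0,1]$, depending only on $d$ and $K$, such that
\begin{equation}\label{eq:qs}
\frac{|G(x)-G(y)|}{|G(x)-G(z)|}\le C\max\{u^\beta,u^{1/\beta}\},\qquad u=\frac{|x-y|}{|x-z|}.
\end{equation}
In particular, $G(B(x,r))$ contains the ball with center $G(x)$ and radius $c_K\diam G(B(x,r))$, where $c_K>0$ depends on $d$ and $K$. Second, a sequence of $K$-quasiconformal maps that equal the identity outside a fixed ball has a subsequence converging uniformly to a quasiconformal map.

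For a smooth diffeomorphism, put $\mathcal N(G)=\sup\|DG^{-1}D^2G\|$, where $DG^{-1}$ is the inverse matrix of $DG$. Gronwall's inequality gives
\begin{equation}\label{eq:gron}
\|DG(x)^{-1}DG(y)-I\|\le e^{\mathcal N(G)|x-y|}-1.
\end{equation}
If $G$ is $K$-quasiconformal, the chain rule gives
\begin{equation}\label{eq:chain}
\mathcal N(G^{-1})\le K\mathcal N(G)\Lip(G^{-1}),\qquad
\mathcal N(F\circ G)\le K\mathcal N(F)\Lip(G)+\mathcal N(G).
\end{equation}

\paragraph{Logarithmic distortion.}
Define
$$
\lambda_i(A)=\log\sigma_i-\tfrac1d\log\det A,\qquad H(A)=|\lambda(A)|,\qquad b_i=\lambda_i(A)/H(A),
$$
the last only when $H(A)>0$. The function $H$ is the norm of the trace-free part of $\frac12\log(A^TA)$, so it is smooth where it is positive. It is invariant under positive scaling and under rotations on either side, and $\sigma_1/\sigma_d\le e^{2H}$. Since $\sigma_d(Y)\le\sigma_i(AY)/\sigma_i(A)\le\sigma_1(Y)$, we have
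\begin{equation}\label{eq:lipH}
|H(AY)-H(A)|\le\sqrt d\,\max\{\log\|Y\|,\log\|Y^{-1}\|\}.
\end{equation}
For $A=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $H(A)>0$,
\begin{equation}\label{eq:first}
\frac{d}{du}H(A(I+uX))\Big|_{u=0}=\sum_i b_iX_{ii}.
\end{equation}
Off-diagonal entries do not contribute because $H$ is invariant under conjugation by diagonal sign matrices. Finally, $b$ is a unit vector with sum zero. Expanding $\sum_i(b_1-b_i)(b_i-b_d)\ge0$ gives $d\,b_1|b_d|\ge1$, and hence
\begin{equation}\label{eq:b}
b_1\ge1/d,\qquad b_d\le-1/d.
\end{equation}

The first lemma says that a perturbation along the least stretched direction is cheap when $H$ is large.
\begin{lemma}\label{lem:slide}
Let $|\xi|=1$, $|A\xi|=\sigma_d$, $|w|\le W$ and $\xi\cdot w\ge-\delta$, where $0<\delta\le1/2$. Then, with $C_W$ depending only on $d$ and $W$,
$$
H(A(I+\xi w^T))\le H(A)+\min\{C_W,\ 2\delta+C_W/H(A)\}.
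$$
\end{lemma}
\begin{proof}
The matrix $I+\xi w^T$ and its inverse have norm at most $1+2W$. This gives the first bound by \eqref{eq:lipH}. It also shows that the increments $\Delta_i$ of $\log\sigma_i$ are bounded in terms of $W$. Their sum is $\log(1+\xi\cdot w)\ge-2\delta$. The perturbation $A\xi w^T$ has norm at most $W\sigma_d$, so $\Delta_i\le W\sigma_d/\sigma_i$. Therefore
$$
b\cdot\Delta=b_d\sum_i\Delta_i+\sum_i\frac{\log(\sigma_i/\sigma_d)}{H(A)}\Delta_i\le2\delta+\frac{dW}{H(A)}.
$$
The increment of $H$ is at most $b\cdot\Delta+|\Delta|^2/(2H(A))$, which proves the second bound.
\end{proof}

When some $b_j$ is small, which happens only for $d\ge3$, we need the second variation. The next lemma is a uniform version of a phenomenon found by Iwaniec \cite{iwaniec} for $\sigma_1/\sigma_d$ and studied for logarithmic strains in \cite{neff}.
\begin{lemma}\label{lem:concave}
There are $R_d$ and $\zeta\in(0,1)$, depending only on $d$, with the following property. Let $A=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$, $H(A)\ge R_d$ and $|b_j|<1/(2d)$. Put $S=\{1,j,d\}$ and
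$$
(c_1,c_j,c_d)=(b_j-b_d,\ b_d-b_1,\ b_1-b_j),\qquad (n_1,n_j,n_d)=(\zeta^{-1},1,\zeta).
$$
Let $X_{il}=c_in_l/n_i$ for $i,l\in S$, and let all other entries of $X$ be zero. Then
$$
\sum_{i\in S}c_i=\sum_{i\in S}b_ic_i=0,\qquad \frac{d^2}{du^2}H(A(I+uX))\Big|_{u=0}\le-\frac1{4d^3}.
$$
\end{lemma}
\begin{proof}
The two identities are immediate. By \eqref{eq:b}, the numbers $b_1,b_j,b_d$ differ pairwise by at least $1/(2d)$. Hence $\sigma_i/\sigma_l\ge e^{H(A)/(2d)}$ for $i<l$ in $S$. Only these three singular values vary with $u$, and all indices below lie in $S$. Second-order perturbation of the eigenvalues of $A(I+uX)(I+uX)^TA$ gives
$$
(\log\sigma_i)''=-X_{ii}^2+\sum_{l\ne i}\Big(X_{il}^2+\frac{\sigma_l^2(X_{il}+X_{li})^2}{\sigma_i^2-\sigma_l^2}\Big).
$$
Since $H''=\sum_ib_i(\log\sigma_i)''+O(\|X\|^2/H(A))$ and $X_{il}X_{li}=c_ic_l$, we obtain
\begin{align*}
H''={}&-\sum_ib_ic_i^2-2\sum_{i<l}b_lc_ic_l+\sum_{i<l}(b_i-b_l)X_{il}^2\\
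&+\sum_{i<l}\frac{(b_i-b_l)(X_{il}+X_{li})^2}{\sigma_i^2/\sigma_l^2-1}+O\Big(\frac{\|X\|^2}{H(A)}\Big).
\end{align*}
The first two sums together equal
$$
-(b_1-b_j)c_1^2-(b_j-b_d)(c_1+c_j)^2=-(b_1-b_j)(b_j-b_d)(b_1-b_d)\le-\frac1{2d^3}.
$$
The third sum is $O(\zeta^2)$. For fixed $\zeta$, the remaining terms tend to zero as $H(A)\to\infty$. We choose first $\zeta$ and then $R_d$.
\end{proof}

\section{Quasiconformal maps that enlarge prescribed balls}\label{sec:qc}
In this section, we prove the main theorem.
\begin{theorem}\label{thm:qc}
Let $0<\varepsilon<1$, $a\ge1$ and $\varrho>0$. There are $K=K(d,\varepsilon,a)$ and $C=C(d,\varepsilon,a,\varrho)$ with the following property. Take finitely many points $x_i\in\R^d$ and numbers $t_i>0$ with
$$
\sum_it_i^{d-\varepsilon}\le1,
$$
and put $t_*=\min_it_i$. Then there is a smooth $K$-quasiconformal diffeomorphism $G$ of $\R^d$, equal to the identity outside the $\varrho$-neighborhood of $\{x_i\}$, such that
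$$
G\big(B(x_i,t_i^a)\big)\supseteq B\big(G(x_i),t_i^{1+\varepsilon}/C\big)\quad\text{for all }i,\qquad \mathcal N(G^{-1})\le Ct_*^{-1-\varepsilon}.
$$
\end{theorem}
The balls may overlap or be nested, and nothing is assumed about their positions.

\paragraph{Two local moves.}
For a large barrier $R$, define the \emph{gap} $g(A)=R-H(A)$. A smooth function $\chi$ is $(\mu,\Lambda)$-\emph{admissible} if it is supported in $B(0,1)$ and
$$
0\le\chi\le1,\qquad\int\chi\le\mu,\qquad\|\chi\|_{C^2}\le\Lambda.
$$
A \emph{move} is a smooth diffeomorphism of $\R^d$ equal to the identity outside a compact subset of $B(0,2d)$. Fix $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\int\psi=1$. Fix also $\omega\in C_c^\infty(B(0,3))$ with $\omega=1$ on $B(0,2)$.

\begin{lemma}[Expansion]\label{lem:expand}
For every sufficiently small $\delta>0$ there is $\mu\in(0,\delta]$ such that the following holds for every $\Lambda$ and all $R\ge R_0(d,\delta,\Lambda)$. If $g(A)\ge1$ and $\chi$ is $(\mu,\Lambda)$-admissible, there is a random move $\Phi$ such that
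\begin{enumerate}
\item $\|D\Phi\|$, $\|D\Phi^{-1}\|$ and $\|D^2\Phi\|$ are bounded in terms of $d,\delta,\Lambda$;
\item $\det D\Phi\ge1-C_d\delta$ and $g(AD\Phi)\ge\min\{2,g(A)\}-C_d\delta$ everywhere;
\item if $\chi(x)=1$, then $\det D\Phi(x)\ge3/2$ with probability at least $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi$ be a unit vector with $|A\xi|=\sigma_d$. Choose a unit vector $e$ uniformly from the cap $|e-\xi|\le\delta$. Write $x=x^\perp+se$ with $x^\perp\perp e$, and put $m(x)=\int_\R\chi(x+ue)\,du$. Take a smooth $\varphi:\R\to[0,1]$ equal to $1$ on $[0,\delta/2]$ and to $0$ on $[\delta,\infty)$. Set
$$
f(x)=\varphi(m(x))\int_{-\infty}^s\big(\chi(x^\perp+ue)-m(x)\psi(u)\big)\,du .
$$
Then $f$ is supported in $B(0,2)$, its $C^2$ norm is bounded in terms of $d,\delta,\Lambda$, and
$$
\partial_ef=\varphi(m)\big(\chi-m\psi(s)\big)\ge-\delta.
$$
Hence $\Phi_1(x)=x+f(x)e$ is a move with Jacobian $1+\partial_ef$. Let $U$ be a rotation with $Ue=\xi$ and $\|U-I\|\le\delta$. Put $\Phi_2(x)=x+\omega(x)(Ux-x)$ and $\Phi=\Phi_2\circ\Phi_1$.

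On $B(0,2)$ we have $D\Phi=(I+\xi w^T)U$ with $w=U\nabla f$ and $\xi\cdot w=\partial_ef$. Elsewhere $\|D\Phi-I\|\le C_d\delta$. This proves (1) and the Jacobian bound in (2). Let $W$ bound $|\nabla f|$ and take $R\ge2+C_W+C_W/\delta$. By Lemma~\ref{lem:slide},
$$
H(A(I+\xi w^T))\le\max\{H(A)+3\delta,\ R-2\}.
$$
Together with \eqref{eq:lipH}, this proves (2).

For fixed $x$, polar coordinates give
$$
\E\,m(x)\le C_d\delta^{1-d}\int\frac{\chi(y)}{|y-x|^{d-1}}\,dy\le C_d\delta^{1-d}\mu^{1/d}.
$$
Choose $\mu$ so that this is at most $\delta/4$. Then $m(x)\le\delta/2$ with probability at least $1/2$. On this event, $\chi(x)=1$ implies $\det D\Phi(x)\ge2-\delta$.
\end{proof}

\begin{lemma}[Repair]\label{lem:repair}
Let $0<\mu\le\delta\le1/4$ and $\Lambda$ be given, and let $R$ be large in terms of $d$. The following holds for all $\kappa>0$ that are small in terms of $d,\delta,\Lambda,R$. If $g=g(A)\in(0,1)$ and $\chi$ is $(\mu,\Lambda)$-admissible, there is a random move $\Phi$ such that
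\begin{enumerate}
\item $\|D\Phi-I\|+\|D^2\Phi\|\le\sqrt g/2$;
\item $\det D\Phi\ge1-C_d\kappa$ and $g(AD\Phi)\ge(1-2\delta\kappa)g$ everywhere;
\item if $\chi(x)=1$, then $g(AD\Phi(x))\ge(1+\kappa/2)g$ with probability at least $1/2$;
\item for $\|Z-I\|\le\sqrt g/2$, the function $\Gamma(Z,x)=H(AZD\Phi(x))-H(AZ)$ satisfies $|\partial_Z\Gamma|\le C\sqrt g$ and $|\partial_x\Gamma|\le Cg$, where $C=C(d,\delta,\Lambda,R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
After rotating and scaling, we may assume that $A=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ and $\det A=1$. The matrices at which $H$ is evaluated then lie in a compact set, depending on $R$, on which $H$ is smooth. We take $\Phi(x)=x+uv(x)$ and distinguish two cases.

\emph{Case 1: $|b_i|\ge1/(2d)$ for all $i$.} Put $\chi_0=\chi$, and for $i=1,\dots,d$ define
$$
\chi_i=\psi(x_i)\int_\R\chi_{i-1}\,dx_i,\qquad v_i=-\frac1{b_i}\int_{-\infty}^{x_i}(\chi_{i-1}-\chi_i)\,dx_i .
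$$
These functions are supported in $[-1,1]^d$. Also $0\le\chi_i\le2^i$ and $\chi_d\le\mu$. Thus
$$
\sum_ib_i\partial_iv_i=\chi_d-\chi\le\delta-\chi,\qquad|\operatorname{div}v|\le C_d .
$$
Take $u=\kappa g$. For small $\kappa$, Taylor's formula and \eqref{eq:first} give $\det D\Phi\ge1-C_d\kappa$ and
$$
H(AD\Phi)-H(A)\le-\kappa g(\chi-2\delta).
$$
This proves (2) and (3).

\emph{Case 2: $|b_j|<1/(2d)$ for some $j$.} Take $S$, $(c_i)$, $(n_i)$ and $X$ from Lemma~\ref{lem:concave}, and put $n_i=0$ for $i\notin S$. Choose $\phi\in\{0,\pi/2\}$ uniformly. For a large frequency $f$, set
$$
\Psi(x)=4d^{3/2}f^{-3}\omega(x)\sin(fn\cdot x+\phi),\qquad
v_i=c_i\Big(\prod_{l\in S\setminus\{i\}}\partial_l\Big)\Psi\quad(i\in S),
$$
and let $v_i=0$ for $i\notin S$. The identities in Lemma~\ref{lem:concave} give, exactly,
\begin{equation}\label{eq:neutral}
\operatorname{div}v=0,\qquad\sum_ib_i\partial_iv_i=0 .
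\end{equation}
Moreover, $Dv=-4d^{3/2}\omega\cos(fn\cdot x+\phi)X+O(1/f)$, so $\|Dv\|\le C_d$. Take $u=\sqrt{\kappa g}$. By \eqref{eq:neutral}, the first-order terms of the determinant and of $H$ vanish. Choosing first $f$ large and then $\kappa$ small, we obtain $\det D\Phi\ge1-C_d\kappa$ and
$$
H(AD\Phi)-H(A)\le-\kappa g\big(2\omega^2\cos^2(fn\cdot x+\phi)-2\delta\big).
$$
For each $x$, at least one value of $\phi$ has $\cos^2\ge1/2$. This proves (2) and (3).

In both cases $\|v\|_{C^2}\le C$ and $u\le\sqrt{\kappa g}$. This gives (1) for small $\kappa$. It also gives $|\partial_Z\Gamma|+|\partial_x\Gamma|\le Cu$, which proves (4) except for the bound on $\partial_x\Gamma$ in Case 2. There
$$
\partial_{x_l}\Gamma=u\,DH(AZD\Phi)[AZ\,\partial_lDv],
$$
while $DH(A)[A\,\partial_lDv]=0$ by \eqref{eq:first} and \eqref{eq:neutral}. Hence $|\partial_x\Gamma|\le Cu(\|Z-I\|+u)\le Cg$.
\end{proof}

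\paragraph{One pass through the scales.}
We now combine the moves into a random map. Its distortion is always bounded, and it enlarges small balls around heavy points with high probability.
\begin{lemma}\label{lem:pass}
Let $0<\varepsilon<1$, and let $q$ be large in terms of $d$ and $\varepsilon$. There are $K$ and $c\in(0,1)$, depending on $d,\varepsilon,q$, and for each $\varrho>0$ a constant $C=C(d,\varepsilon,q,\varrho)$, with the following property. For every finitely supported measure $\nu$ of mass at most $1$ and every $t_*\in(0,1]$, there is a random smooth diffeomorphism $G$ such that
\begin{enumerate}
\item $G$ is $K$-quasiconformal, equals the identity outside the $\varrho$-neighborhood of $\operatorname{supp}\nu$, and satisfies $\mathcal N(G)\le C/t_*$;
\item $\E\Lip(G^{-1})\le Ct_*^{-c/q^{3/2}}$;
\item if $t_*\le t\le1$, $\nu(\{x\})\ge t^{d-\varepsilon}$ and $0<r\le t$, then
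$$
\E\Big(\frac{r}{\diam G(B(x,r))}\Big)^q\le Ct^c .
$$
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\delta=q^{-4}$ and take $\mu$ from Lemma~\ref{lem:expand}. The other parameters are chosen in the order $M,\Lambda,R,\kappa,\eta,m_0,m$. They depend only on $d,\varepsilon,q$.

\emph{Step 1: concentration.} For $M\ge4$, call $x$ \emph{concentrated at scale $\ell$} if
$$
\nu(B(x,\ell/M))>M^{-d+\varepsilon/2}\,\nu(B(x,\ell)).
$$
Let $E(z,\ell)$ be the set of such points in $B(z,\ell/4)$. For these points,
$B(x,\ell/M)\subseteq B(z,\ell/2)\subseteq B(x,\ell)$. Thus a $2\ell/M$-separated subset of $E(z,\ell)$ has at most $M^{d-\varepsilon/2}$ points. The $\ell/M$-neighborhood of $E(z,\ell)$ therefore has volume at most $C_dM^{-\varepsilon/2}\ell^d$. Fix $M$ with $C_dM^{-\varepsilon/2}\le\mu$. In the coordinates $(x-z)/\ell$, mollification gives a $(\mu,\Lambda)$-admissible function $\chi$ equal to $1$ on $E(z,\ell)$, with $\Lambda=C_dM^2$.

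Now fix $R$ and $\kappa$ so that Lemmas~\ref{lem:expand} and~\ref{lem:repair} apply and
$$
\vartheta:=q^2\kappa\le1.
$$

\emph{Step 2: the construction.} Let $m\ge m_0\ge1$ be integers, and put $\rho_n=M^{-mn}$. We construct $G_0=\mathrm{id}$ and $G_{n+1}=G_n\circ\Phi_n$, and write
$$
J_n=\det DG_n,\qquad g_n=g(DG_n).
$$
Let $n_0$ be the least index with $3d\rho_{n_0}\le\varrho$. For $n<n_0$, take $\Phi_n=\mathrm{id}$. For $n\ge n_0$, make the following choices independently of each other and of the past:
\begin{itemize}
\item a scale $\ell=\rho_nM^{-i}$, with $i$ uniform in $\{0,\dots,m-m_0\}$;
\item a uniformly distributed translate of $\mathbb Z^d$, which we dilate by $5d\ell$;
\item one coin, which shows heads with probability $\vartheta$.
\end{itemize}
At each point $z$ of the dilated lattice with $E(z,\ell)\ne\emptyset$, put $A=DG_n(z)$ and take $\chi$ from Step 1. In the coordinates $(x-z)/\ell$, apply the repair move if $g(A)<1$. Apply the expansion move if $g(A)\ge1$ and the coin shows heads. Otherwise do nothing. These moves have disjoint supports in the $\varrho$-neighborhood of $\operatorname{supp}\nu$, and together they define $\Phi_n$.

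\emph{Step 3: the barrier is never reached.} We claim that, for small $\eta$ and then large $m_0$,
\begin{equation}\label{eq:inv}
g_n>0,\qquad\|DG_n^{-1}D^2G_n\|\le\frac{\eta\sqrt{g_n}}{\rho_n},\qquad|\nabla g_n|\le\frac{\eta g_n}{\rho_n}.
\end{equation}
The last bound holds almost everywhere, since $g_n$ is only locally Lipschitz. The claim is clear for $n=0$. Assume it for $n$. In this step, implied constants may depend on the parameters chosen before $\eta$.

For any $z$, put $A=DG_n(z)$ and $g=g_n(z)\le R$. By Gronwall's inequality,
\begin{equation}\label{eq:frozen}
g_n=(1+O(\eta))g,\qquad Z:=A^{-1}DG_n=I+O(\eta\sqrt g)\qquad\text{on }B(z,30d\rho_n).
\end{equation}
Suppose that a move $\Phi$ is applied at $z$. On $B(z,2d\ell)$ we have $DG_{n+1}=A\,(Z\circ\Phi)\,D\Phi$, and
\begin{equation}\label{eq:update}
J_{n+1}=(1+O(\eta))J_n\det D\Phi,\qquad g_{n+1}=(1+O(\eta))\,g(AD\Phi).
\end{equation}
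The first relation follows from \eqref{eq:frozen}. For an expansion, the second follows from \eqref{eq:lipH} and $g(AD\Phi)\ge1/2$. For a repair, it follows from Lemma~\ref{lem:repair}(4) and the identities
\begin{equation}\label{eq:gap}
g_{n+1}(x)=g_n(\Phi(x))-\Gamma(Z(\Phi(x)),x),\qquad g(AD\Phi(x))=g-\Gamma(I,x).
\end{equation}
In particular, $g_{n+1}>0$ and $g=O(g_{n+1})$.

The chain rule and part (1) of the two lemmas give
$\|DG_{n+1}^{-1}D^2G_{n+1}\|=O(\sqrt g/\ell)$. We also have $|\nabla g_{n+1}|=O(g/\ell)$. For an expansion, this follows from the previous bound, \eqref{eq:lipH} and $g\ge1$. For a repair, it follows by differentiating \eqref{eq:gap} and using Lemma~\ref{lem:repair}(4). Since $\ell\ge M^{m_0}\rho_{n+1}$, a large $m_0$ yields \eqref{eq:inv} for $n+1$. Where no move is applied, \eqref{eq:inv} persists because $\rho_{n+1}\le\rho_n$.

Thus every $G_n$ is $K$-quasiconformal with $K=e^{2R}$.

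\emph{Step 4: the drift.} Fix $x$ and define
$$
V_n=J_n(x)^{-q/d}\min\{2,g_n(x)\}^{-q^2}.
$$
Let $n\ge n_0$. Let $I_n=1$ if $x$ belongs to one of the sets $E(z,\ell)$ used at step $n$, and let $I_n=0$ otherwise. Condition on the past, the scale and the lattice. If $x$ lies in none of the balls $B(z,2d\ell)$ with $E(z,\ell)\neq\emptyset$, then $V_{n+1}=V_n$ and $I_n=0$. Otherwise, \eqref{eq:frozen} and \eqref{eq:update} give the following bounds on $V_{n+1}/V_n$, up to a factor $1+O(\eta)$.
\begin{itemize}
\item Suppose $g_n(z)\ge1$. On tails the ratio is $1$. On heads it is at most
$(1-C_d\delta)^{-q/d-q^2}\le1+C_dq^{-2}$. If also $I_n=1$, it is at most $1/2$ with probability at least $1/2$, by Lemma~\ref{lem:expand}(3).
\item Suppose $g_n(z)<1$. The ratio is at most
$(1-C_d\kappa)^{-q/d}(1-2\delta\kappa)^{-q^2}\le1+C_d\vartheta/q$. If $I_n=1$, then with probability at least $1/2$ this bound improves by the factor $(1+\kappa/2)^{-q^2}\le1-\vartheta/3$.
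\end{itemize}
Choose $\eta$ so small that the error $O(\eta)$ is at most $\vartheta/q$. In all cases, the conditional expectation of the ratio is at most $1+\vartheta(C_d/q-I_n/8)$. The variable $I_n$ is independent of the past. With $\pi_n=\E I_n$, it follows that
\begin{equation}\label{eq:drift}
\E J_n(x)^{-q/d}\le\frac{\E V_n}{V_0}\le\exp\Big(\frac{C_d\vartheta n}{q}-\frac\vartheta8\sum_{n_0\le j<n}\pi_j\Big).
\end{equation}

Suppose that $\nu(\{x\})\ge\rho_n^{d-\varepsilon}$. Let $n'$ be the number of scales $M^{-i}$, $0\le i<mn$, at which $x$ is not concentrated. Telescoping gives
$$
M^{-(d-\varepsilon)mn}\le\nu(B(x,\rho_n))\le M^{-(d-\varepsilon/2)n'}.
$$
Hence $x$ is concentrated at no fewer than $\varepsilon mn/(2d)$ of these scales. Fix $m\ge4dm_0/\varepsilon$. At least $\varepsilon mn/(4d)-mn_0$ of the concentrated scales can then be drawn in Step 2. Each is drawn at its step with probability at least $1/m$. Given the scale, $x$ lies within $\ell/4$ of the lattice with a positive probability depending only on $d$. Thus the sum in \eqref{eq:drift} is at least $c_d\varepsilon n-n_0$. For large $q$, we conclude that
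\begin{equation}\label{eq:moment}
\E J_n(x)^{-q/d}\le C\rho_n^{\,c},\qquad c:=\frac{c_d\varepsilon\vartheta}{m\log M}<1 .
\end{equation}

\emph{Step 5: conclusion.} For $r\le1$, let $n(r)$ be the least $n$ with $40d\rho_n\le r$. Put $G=G_{n(t_*)}$. Then (1) follows from Step 3.

At each step, $\det D\Phi_n\ge1-C_d\kappa$ on tails, and $\det D\Phi_n\ge(1-C_d\kappa)(1-C_d\delta)$ on heads. Also $\|DG^{-1}\|\le K(\det DG)^{-1/d}$. Since the coins are independent,
$$
\E\Lip(G^{-1})\le K\exp\big(C_d(\kappa+\vartheta\delta)n(t_*)\big)\le K\exp\big(C_d\vartheta q^{-2}n(t_*)\big)\le Ct_*^{-C_dc/(\varepsilon q^2)}.
$$
This proves (2) for large $q$.

For (3), put $n=n(\max\{r,t_*\})$. Then $\rho_n\le t$, so \eqref{eq:moment} applies. It remains to show that
$$
\diam G(B(x,r))\ge rJ_n(x)^{1/d}/C.
$$
By \eqref{eq:frozen}, $G_n$ multiplies distances in $B(x,30d\rho_n)$ by at least $J_n(x)^{1/d}/(2K)$. Also $\rho_n\ge r/C$. If $r<t_*$, then $G=G_n$ and we are done. If $r\ge t_*$, take $y\in B(x,r)$ with $|x-y|=20d\rho_n$. The maps $\Phi_j$ with $j\ge n$ together move each point by at most $8d\rho_n$. They therefore send $x$ and $y$ to points of $B(x,30d\rho_n)$ at distance at least $4d\rho_n$, and the bound follows.
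\end{proof}

\paragraph{Proof of Theorem~\ref{thm:qc}}
\begin{proof}
Take $q$ so large that Lemma~\ref{lem:pass} applies, $d/q\le\varepsilon$ and $(a+1)/\sqrt q\le\varepsilon$. Let $K$ and $c$ be given by that lemma, and put $P=\lceil qa/c\rceil$. We apply the lemma $P$ times, with $\varrho/P$ in place of $\varrho$.

Start with $y_i^0=x_i$ and $r_i^0=t_i^a$. In pass $j$, let $G^j$ be the random map for the measure that places mass $t_i^{d-\varepsilon}$ at each $y_i^{j-1}$. Put
$$
y_i^j=G^j(y_i^{j-1}),\qquad r_i^j=\min\big\{t_i,\ c_K\diam G^j(B(y_i^{j-1},r_i^{j-1}))\big\}.
$$
The map $G=G^P\circ\dots\circ G^1$ is $K^P$-quasiconformal and has the required support. By \eqref{eq:qs}, $G(B(x_i,t_i^a))$ contains $B(G(x_i),r_i^P)$.

Let $X_i^j=(t_i/r_i^j)^q$. Lemma~\ref{lem:pass}(3) gives
$$
\E X_i^j\le1+Ct_i^c\,\E X_i^{j-1},\qquad X_i^0\le t_i^{-qa}.
$$
Since $cP\ge qa$, we obtain $\E X_i^P\le C$. By Lemma~\ref{lem:pass}(2) and $cP/q^{3/2}\le\varepsilon$, we also have $\E\prod_j\Lip((G^j)^{-1})\le Ct_*^{-\varepsilon}$. Markov's inequality now gives an outcome for which
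$$
\sum_it_i^{d-\varepsilon}X_i^P\le C\qquad\text{and}\qquad\prod_{j=1}^P\Lip\big((G^j)^{-1}\big)\le Ct_*^{-\varepsilon}.
$$
The first inequality implies $r_i^P\ge t_i^{1+d/q}/C$ for every $i$. Each factor in the second is at least $1$, so \eqref{eq:chain} and Lemma~\ref{lem:pass}(1) give $\mathcal N(G^{-1})\le Ct_*^{-1-\varepsilon}$.
\end{proof}

\paragraph{Stretching an arbitrary set.}
The constants in Theorem~\ref{thm:qc} do not depend on the number of balls. By compactness, every countable family with bounded centers and $\sum_it_i^{d-\varepsilon}\le1$ therefore admits a quasiconformal map $G$ with
\begin{equation}\label{eq:countable}
\diam G(B(x_i,t_i^a))\ge t_i^{1+\varepsilon}/C\qquad\text{for all }i.
\end{equation}
\begin{corollary}
Let $E\subset\R^d$ be bounded.
\begin{enumerate}
\item If $E$ has upper box dimension $d_E$ and $d_E/d<\alpha<1$, there are $c>0$ and a quasiconformal map $G$ with $|G(x)-G(y)|\ge c|x-y|^\alpha$ for all $x,y\in E$. No exponent $\alpha<d_E/d$ is possible.
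\item If $E$ has Hausdorff dimension less than $d$, there is a quasiconformal map $G$ such that $G(E)$ contains no nonconstant rectifiable curve.
\end{enumerate}
\end{corollary}
\begin{proof}
For (1), choose $\varepsilon$ so that $a=(1+\varepsilon)/\alpha$ satisfies $(d-\varepsilon)/a>d_E$. For each $j\ge j_0$, take a maximal $2^{-j}$-separated subset of $E$, and give its points the value $t=2^{-j/a}$. For large $j_0$ we have $\sum t^{d-\varepsilon}\le1$. By \eqref{eq:countable}, the balls of radius $2^{-j}$ around these points have images of diameter at least $2^{-j\alpha}/C$. The inequality follows from \eqref{eq:qs}. Conversely, the inequality maps $r$-separated subsets of $E$ to $cr^\alpha$-separated subsets of a bounded set, which forces $d_E\le d\alpha$.

For (2), choose $\alpha<1$ and $\varepsilon$ so that $(d-\varepsilon)/a>\dim_HE$, with $a$ as above. For each $j\ge1$, cover $E$ by balls $B_i$ centered in $E$ whose radii satisfy $\sum_ir_i^{(d-\varepsilon)/a}\le2^{-j}$. Applying \eqref{eq:countable} to all the covers together gives $\diam G(B_i)\ge r_i^\alpha/C$.

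Suppose that a nonconstant curve $\Upsilon\subseteq E$ has a rectifiable image. From the balls of the $j$-th cover that meet $\Upsilon$, select a subfamily such that the $2B_i$ are disjoint and the $10B_i$ cover $\Upsilon$. For large $j$, the curve crosses each shell $2B_i\setminus B_i$. By \eqref{eq:qs}, its image has length at least $r_i^\alpha/C$ in $G(2B_i)$. Thus $\sum_ir_i^\alpha$, taken over the subfamily, is bounded independently of $j$. It follows that $\diam\Upsilon\le20\sum_ir_i\to0$, a contradiction.
\end{proof}

\section{Shape-regular moving meshes}\label{sec:mesh}
In this section, we answer Question~\ref{q} and show that the loss of a small power is unavoidable.

\paragraph{Construction of the moved mesh.}
\begin{theorem}\label{thm:mesh}
Let $a\ge1$ and $\varepsilon>0$. There is $K=K(d,a,\varepsilon)$, and for each $\gamma$ a constant $c>0$ depending also on $\gamma$ and $\operatorname{dist}(\Omega,\partial\widehat\Omega)$, with the following property. Let $\mathcal T$ consist of at most $N$ subsets of $\Omega$, each of diameter at least $N^{-a}$. Let $\mathcal M$ be any $\gamma$-shape-regular mesh of $\widehat\Omega$ whose elements have diameter at most
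$$
h\le cN^{-1/d-\varepsilon}.
$$
Then $\mathcal M$ has a moved copy that is $3K\gamma$-shape-regular and finer than $\mathcal T$.
\end{theorem}
\begin{proof}
Choose $\varepsilon'\in(0,1)$ with $(1+\varepsilon')/(d-\varepsilon')\le1/d+\varepsilon$. Put $t=N^{-1/(d-\varepsilon')}$ and $\ell=t^{1+\varepsilon'}$, so that $h\le c\ell$. Pick $x_T\in T$ for each $T\in\mathcal T$. Apply Theorem~\ref{thm:qc} to these points, with all sizes equal to $t$, with the parameters $\varepsilon'$ and $ad$, and with $\varrho=\frac12\operatorname{dist}(\Omega,\partial\widehat\Omega)$. Since $t^{ad}\le N^{-a}$, the maps $G$ and $F=G^{-1}$ satisfy
\begin{equation}\label{eq:meshG}
G(B(x_T,\diam T))\supseteq B(G(x_T),\ell/C),\qquad\mathcal N(F)\le C/\ell .
\end{equation}

Let $F_h$ be the piecewise linear interpolant of $F$ on $\mathcal M$. For small $c$ it is the identity near $\partial\widehat\Omega$, and we extend it by the identity to $\R^d$. Fix $y$ and put $A=DF(y)$. By \eqref{eq:gron}, $\|A^{-1}DF-I\|=O(c)$ on $B(y,12Kh)$. Linear interpolation on a $\gamma$-shape-regular simplex increases Lipschitz constants by a factor of at most $C_d\gamma$. Thus, for small $c$,
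\begin{equation}\label{eq:near}
\|A^{-1}DF-I\|\le\tfrac12\ \text{ on }B(y,12Kh),\qquad\|A^{-1}DF_h-I\|\le\tfrac12\ \text{ a.e. on }B(y,2h).
\end{equation}
Hence $F_h$ is a local homeomorphism. It is proper, so it is a covering map of $\R^d$ and therefore a homeomorphism. On each element its derivative has condition number at most $3K$. Thus $F_h(\mathcal M)$ is a $3K\gamma$-shape-regular moved copy.

Suppose that an element $S'=F_h(S)$ meets $T$ and that $\diam S'>\diam T$. Let $y$ be a vertex of $S$. By \eqref{eq:near}, $\diam S'\le2\|A\|h$, and
$$
B(x_T,\diam T)\subseteq B(F(y),6\|A\|h)\subseteq F(B(y,12Kh)).
$$
Applying $G$ and using \eqref{eq:meshG} gives $\ell/C\le12Kh$, which is false for small $c$.
\end{proof}

\begin{remark}
The theorem would be false with $\widehat\Omega=\Omega$ and small $\varepsilon$. A quasi-uniform mesh with $n$ elements has $O(n^{1-1/d})$ boundary faces, whereas $\mathcal T$ may require about $N$ of them.
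\end{remark}

\paragraph{A lower bound.}
\begin{theorem}\label{thm:lower}
Let $\Omega=[0,1]^d$. There are uniformly shape-regular meshes $\mathcal T_n$ of $\Omega$, $n\ge2$, with $N\asymp n^d\log n$ elements and smallest diameter comparable to $n^{-2}$, that have the following property. For every $\gamma'$ there are $\beta>0$ and $C$ such that, whenever $\mathcal M$ and a moved copy $\mathcal M'$ are both $\gamma'$-shape-regular and $\mathcal M'$ is finer than $\mathcal T_n$, some element of $\mathcal M$ has diameter at most $Cn^{-1-\beta}$. In particular, a quasi-uniform $\mathcal M$ must have at least $cN^{1+\beta/2}$ elements.
\end{theorem}
\begin{proof}
Divide $\Omega$ into $n^d$ equal cubes. In each, take $\lceil\log_2n\rceil$ concentric cubes with successively halved sides. Divide each shell between consecutive cubes into $2d$ frusta. Let $\mathcal T_n$ be the barycentric subdivision of the resulting complex.

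The piecewise affine map $G$ from $\mathcal M'$ to $\mathcal M$, extended by the identity, is quasiconformal with a constant depending only on $d$ and $\gamma'$. The $n^d$ balls inscribed in the cubes have disjoint images in $\widehat\Omega$. By comparing volumes, we find a center $x$ and a point $z$ with $|x-z|=1/(2n)$ and $|G(x)-G(z)|\le C/n$. An element of $\mathcal M'$ containing $x$ has diameter at most $Cn^{-2}$. By \eqref{eq:qs}, its image under $G$ has diameter at most $Cn^{-1-\beta}$.
\end{proof}

\section{An application to approximation by finite element networks}\label{sec:approx}
In this section, $\Omega=[0,1]^d$ and $\mathcal M$ is a uniform Freudenthal mesh of $\widehat\Omega=[-1,2]^d$ with $n$ elements. We write $V^k(\mathcal M')$ for the Lagrange space of degree $k\ge1$ on a mesh $\mathcal M'$.

Let $s\in\{0,1\}$, $1\le p\le\infty$ and $0<\tau\le p$, with $\tau<\infty$. Let $X$ be either the Sobolev space $W^{\alpha,\tau}(\R^d)$ with $\alpha=k+1$ and $\tau\ge1$, or the Besov space $B^\alpha_{\tau,\tau}(\R^d)$ with $\alpha<k+1$. We assume that $X$ lies strictly above the critical embedding line, that is,
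$$
\theta:=\frac{\alpha-s}d-\frac1\tau+\frac1p>0 .
$$
\begin{theorem}\label{thm:approx}
For every $\varepsilon>0$ there are $\gamma'$ and $C$, independent of $n$ and $u$, such that each $u\in X$ admits a $\gamma'$-shape-regular moved copy $\mathcal M'$ of $\mathcal M$ with
$$
\inf_{v\in V^k(\mathcal M')}\|u-v\|_{W^{s,p}(\Omega)}\le Cn^{-\frac{\alpha-s}{d}+\varepsilon}\|u\|_X .
$$
\end{theorem}
Adaptive bisection attains the exponent $(\alpha-s)/d$ \cite{bddp,gaspoz}. Without node movement the exponent is $\theta$, which can be arbitrarily small.

\paragraph{Proof of Theorem~\ref{thm:approx}}
\begin{proof}
Let $\|u\|_X=1$. We use the standard local estimate that follows from Whitney's inequality, the embedding of $X$ in $W^{s,p}$ and scaling; see \cite{popov,gaspoz}. There is a measure $\nu$ of mass at most $1$ such that every cube $Q$ satisfies
\begin{equation}\label{eq:whitney}
\inf_{P\in\mathbb P_k}|u-P|_{W^{s,p}(Q)}\le C|Q|^\theta\nu(Q)^{1/\tau}.
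\end{equation}
Up to a constant, the density of $\nu$ is $|D^{k+1}u|^\tau$ in the Sobolev case and $\int|\Delta_z^{k+1}u|^\tau|z|^{-\alpha\tau-d}\,dz$ in the Besov case.

Put $a=\max\{1,(\theta+1/\tau)/(d\theta)\}$. Let $\gamma'$ be the shape constant that Theorem~\ref{thm:mesh} gives for this $a$ and a small $\varepsilon'>0$. Write $Q^*$ for the concentric enlargement of $Q$ by a factor that is large in terms of $d$ and $\gamma'$.

We follow the subdivision argument of Birman and Solomjak \cite{birman}. For $N\ge1$, put $\delta=N^{-\theta-1/\tau}$. Starting from $\Omega$, subdivide each dyadic cube $Q$ for which $|Q|^\theta\nu(Q^*)^{1/\tau}>\delta$. The number of subdivided cubes is at most
$$
\sum_{j\ge0}\min\big\{2^{jd},\ C\delta^{-\tau}2^{-jd\theta\tau}\big\}\le CN .
$$
Each subdivided cube has $|Q|^\theta>\delta$. The final partition $\mathcal T$ therefore has at most $CN$ cubes, each of side at least $N^{-a}/2$. Theorem~\ref{thm:mesh} applies with $N\asymp n^{1/(1+d\varepsilon')}$ and gives a moved copy $\mathcal M'$ finer than $\mathcal T$. Bounded values of $n$ are covered by enlarging $C$.

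Let $\Pi$ be the Cl\'ement operator of degree $k$ on $\mathcal M'$ \cite{clement}. It reproduces $\mathbb P_k$, is locally stable in $L^p$ and in the $W^{1,p}$ seminorm, and approximates to first order in $L^p$. Neighboring elements have comparable diameters, so the patches of all elements that meet $Q\in\mathcal T$ lie in $Q^*$. By \eqref{eq:whitney},
$$
\|u-\Pi u\|_{W^{s,p}(Q)}\le C\inf_{P\in\mathbb P_k}|u-P|_{W^{s,p}(Q^*)}\le C\delta .
$$
The total error is at most $CN^{1/p}\delta=CN^{-(\alpha-s)/d}$. A sufficiently small $\varepsilon'$ gives the claim.
\end{proof}

\begin{remark}
By \cite[Theorem 4.2]{hexu}, $V^k(\mathcal M')\subseteq\Sigma^{1,2}_{n_{1:L}}$, with depth and widths bounded in terms of $d$, $k$, the number of degrees of freedom and the largest number of elements at a vertex. None of these changes when nodes move. All the approximants in Theorem~\ref{thm:approx} therefore belong to one architecture of width $O(1)$ and depth $O(n)$. Besov rates for unrestricted networks are known; see, e.g., \cite{gribonval}. Here they are nearly attained within the subfamily whose parameters are the node positions and nodal values of a shape-regular mesh with fixed connectivity.
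\end{remark}

\section{Concluding remarks}\label{sec:end}
We have shown that fixed connectivity and uniform shape regularity are compatible with every polynomially graded resolution on an interior region, in every dimension $d\ge2$. The cost is an arbitrarily small power of the number of elements, and for a fixed shape constant some such power is necessary.

Several questions remain. Our constants are very large, and we do not know how the best shape constant depends on $\varepsilon$. Theorem~\ref{thm:lower} concerns meshes, so it leaves open whether $\varepsilon$ can be removed from Theorem~\ref{thm:approx}. This is related to a possible converse of Gehring's higher integrability theorem \cite{gehring}: is every nonnegative function in $L^r(\Omega)$, $r>1$, dominated by a quasiconformal Jacobian? It would also be useful to have a boundary-fitted version for targets with few boundary cells. Finally, our construction starts from a known target resolution, and we have not shown that minimizing a Ritz energy over the node positions finds such meshes.

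\end{document}
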